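# The Price of Fault Tolerance in Private Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An untrusted aggregator wants to find the most popular of $d$ items, up to additive error $\alpha$, among users with i.i.d. data. The users receive arbitrary correlated keys from a trusted dealer and then send one message each. If nobody fails, a number of users logarithmic in $d$ suffices under $(\epsilon,\delta)$-differential privacy. We show that if each user fails independently with probability $p\le 1/2$, the optimal number of users is
$$d^{\,\Theta(\min\{1,\ \sqrt p/\alpha,\ p/(\epsilon\alpha)\})}.$$
Estimating only the top frequency takes $d^{\,\Theta(\min\{1,\ p/\alpha^2,\ p/(\epsilon\alpha)\})}$ users.

Both results concern statistical privacy with $\epsilon\le1$, $\alpha\le1/20$ and $0<\delta\le p^2/(4d^3)$. They hold up to factors polynomial in $\log(d/\delta)$, $1/\alpha$ and $1/\epsilon$. The lower bounds apply to every setup, even when no user is compromised. The matching protocols use exponential communication and assume that users keep their keys secret.

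## 1 Introduction

Data is often collected in order to make a choice. A vendor wants to know which of $d$ software faults affects the most devices. An analyst wants to know which of $d$ classifiers fits a population best. This task, *selection*, shows the value of trust especially clearly. For constant accuracy and privacy, a trusted curator needs $O(\log d)$ users [11]. Users who independently perturb and send their own data must number $\Omega(d\log d)$ [9, 15].

Cryptography closes this gap. After a trusted setup, each user can send one message so that the aggregator learns the curator's answer and nothing else [10]. However, decoding then needs every message.

Chan, Shi and Song [6] met the same obstacle for sums. They overcame it by covering the surviving users with intact blocks, keeping the error polylogarithmic when few users fail. They also list hot item identification as an application. This raises a basic question: *how much of the exponential advantage of cryptography survives when a one-message protocol must tolerate failures?*

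**Summary of contributions.** We determine the exponent of $d$ up to a constant factor, as a function of the failure rate, the accuracy and the privacy level (Table 1 and Theorem 6). Three consequences stand out.

- Any constant failure rate forces polynomially many users, whatever keys are distributed. When $\alpha\le\frac1{50}\min\{\sqrt p,p/\epsilon\}$, it forces $\Omega(d)$ users, nearly as many as with no setup at all.
- The privacy parameter enters the *exponent*. In the central and local models it contributes only a polynomial factor.
- Finding a top item can be much harder than estimating its frequency. When $\epsilon\le\sqrt p\le\alpha$, the exponent for estimation is, up to constants, the square of the exponent for selection.

| Model | Task | Number of users |
|---|---|---|
| Trusted setup, no failures [10, 11] | Selection | $\Theta(\log d)$ |
| No setup [9, 15] | Selection | $\Theta(d\log d)$ |
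| **This paper:** setup, failure rate $p$ | Selection | $d^{\Theta(\min\{1,\sqrt p/\alpha,\,p/(\epsilon\alpha)\})}$ |
| **This paper:** setup, failure rate $p$ | Top frequency | $d^{\Theta(\min\{1,\,p/\alpha^2,\,p/(\epsilon\alpha)\})}$ |

**Table 1.** One-message protocols, omitting factors polynomial in $1/\alpha$ and $1/\epsilon$. The last two rows also omit factors polynomial in $\log(d/\delta)$. These rows and the consequences above assume statistical privacy, $0<\delta\le p^2/(4d^3)$, and the model of Section 2.

**Techniques.** The lower bounds come from a general comparison theorem. Call an input distribution $P$ *close* to $U$ if its density relative to $U$ lies in $[1/2,3/2]$ and
$$\chi^2(P\|U)+6\epsilon\, d_{TV}(P,U)\le p/4.$$
We show that the information a protocol extracts from a user at any close $P$ is dominated by a single local randomizer, which does not depend on $P$.

The protocols give every item a secret random bonus, so that few items can win, whichever users respond. They then protect only the data about these few items.

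**More applications.** Proper agnostic learning of $d$ hypotheses is a selection problem, where a user's $s$-th bit says whether hypothesis $s$ fits her example. Conversely, selection is proper agnostic learning of the $d$ coordinate functions with a constant label. Our selection bounds therefore also give the worst-case cost of this learning task.

### 1.1 Related Work

We use the communication model of Shi *et al.* [14] and Chan *et al.* [6]. Vithana *et al.* [16] optimize mean estimation with dropouts in this model, over schemes with additive noise and linear decoding. Our lower bounds place no restriction on messages or decoding. Beimel *et al.* [4] study secure computation in which an evaluator can decode many subsets of the messages. We ask when that unavoidable leakage can be differentially private.

The closest lower bounds are $\Omega(\sqrt d)$ bounds for selection in the robust shuffle model, by Cheu and Ullman [7], and from noisy aggregation queries, by Asi *et al.* [1]. Both restrict the cryptographic primitive. In [7], moreover, it is privacy that must survive dropouts, whereas here it is accuracy. We know of no earlier polynomial lower bound for selection that allows arbitrary correlated keys. Protocols with extra rounds [5] or several servers [8] lie outside our model.

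We borrow several ideas. Bounding Fisher information under local privacy is standard [2, 9]. Our hybrid argument is in the spirit of comparisons with erasure channels [13]. The lemma on exponential shifts comes from graph clustering [12], the hashed one-bit reports from [3], and the analysis of decoys from soft covering [17].

## 2 Problem Definition and Assumptions

Each of $n$ users holds a vector $x_i\in\{0,1\}^d$. For accuracy, the vectors are drawn independently from an unknown distribution $P$. The *frequency* of item $s$ is $f_s:=\Pr[x_{is}=1]$. We study two tasks.

- **Selection:** output an item $s$ with $f_s\ge\max_t f_t-\alpha$.
- **Estimation:** output a number within $\alpha$ of $\max_t f_t$.

Throughout, $d\ge2$, $0<p\le1/2$, $0<\epsilon\le1$ and $0<\alpha\le1/20$.

**Communication model.** A dealer samples strings $(r_0,r_1,\dots,r_n)$ from any joint distribution, independently of the inputs. These strings include all random coins. The aggregator receives $r_0$. User $i$ receives $r_i$ and sends a string $\mathsf{msg}_i$ computed from $(x_i,r_i)$. If the set $S$ responds, the aggregator's output is a function of
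$$\pi_S:=(S,\ r_0,\ (\mathsf{msg}_i)_{i\in S}).$$
We consider one time period.

**Failure tolerance.** Each user fails independently with probability $p$. For every $P$, the output must be correct with probability at least $2/3$.

### 2.1 Assumptions and Privacy Definitions

**Trust model.** The dealer is trusted. The aggregator is computationally unbounded and may know all inputs but one. It does not hold any user's key. Allowing compromised users can only make the tasks harder.

**Definition 1.** A protocol is *$(\epsilon,\delta)$-private* if, for all inputs $\mathbf x,\mathbf x'$ that differ in one user and all events $\mathcal B$,
$$\Pr[\pi_{[n]}(\mathbf x)\in\mathcal B]\le e^\epsilon\Pr[\pi_{[n]}(\mathbf x')\in\mathcal B]+\delta.$$

Let $n_{\rm sel}$ and $n_{\rm est}$ be the least $n\ge1$ for which an $(\epsilon,\delta)$-private protocol solves selection and estimation, respectively.

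## 3 Preliminaries

### 3.1 Tool: All-or-Nothing Evaluation

The following is a form of private simultaneous messages [10].

**Fact 1.** *Let the dealer know a function $F$, with values in $\{0,1\}^b$, of the inputs of a set $T$ of users. There is a protocol in which the messages of $T$ reveal $F(x_T)$, and the law of the aggregator's view depends on $(F,x_T)$ only through $F(x_T)$.*

*Proof.* User $i\in T$ receives a uniform mask $a_i\in\{0,1\}^d$, and a uniform pad $R_{i,z}\in\{0,1\}^b$ for every input tuple $z$. The aggregator receives the table $z\mapsto F(z\oplus a)\oplus\bigoplus_iR_{i,z}$. User $i$ sends $z_i^*:=x_i\oplus a_i$ and all her pads with $z_i=z_i^*$.

The tuple $z^*$ is uniform, and its entry decodes to $F(x_T)$. Every other entry is hidden by an unsent pad of its own. ∎

### 3.2 Tool: Exponential Shifts

Set $\lambda:=2\ln(20d)/\alpha$, and let the *shifts* $\tau_1,\dots,\tau_d$ be independent exponential variables of rate $\lambda$. With probability at least $19/20$, all shifts are at most $\alpha/2$. Given numbers $f_1,\dots,f_d$, define
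$$u_s:=\max_t(f_t+\tau_t)-(f_s+\tau_s),\qquad H(u):=\{s:u_s\le u\}.$$

**Fact 2 (cf. [12]).** *For $u\ge0$ and integers $k\ge0$, we have $\Pr[|H(u)|>k]\le(1-e^{-\lambda u})^k$. Moreover, $\mathbb E\sum_se^{-2\lambda u_s}\le2$.*

*Proof.* We may assume $1\le k<d$. Condition on the $(k+1)$-st largest shifted value $v$, and on which $k$ items lie above it. By memorylessness, the shifted value of each such item $s$ exceeds $\max\{v,f_s\}$ by an independent exponential variable. If $|H(u)|>k$, all $k$ of these variables are at most $u$. This proves the first claim.

Summing over $k$ gives $\mathbb E|H(u)|\le e^{\lambda u}$. Hence $\mathbb E\sum_se^{-2\lambda u_s}=\int_0^\infty2\lambda e^{-2\lambda u}\,\mathbb E|H(u)|\,du\le2$. ∎

### 3.3 Naive Scheme

Let $\theta:=\epsilon/8$. For $z\in[-1,1]$, let $\mathsf{RR}(z)$ be a random sign with mean $\theta z$. Releasing it is $(\epsilon,0)$-private.

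In the Naive Scheme, the users form $d$ groups, and each member of group $s$ sends $\mathsf{RR}(x_{is})$. By Hoeffding's inequality, $O(d\log d/(\epsilon\alpha)^2)$ users solve both tasks.

## 4 Protocols: Selection with Failure Tolerance

### 4.1 Intuition

**The challenge.** We could apply Fact 1 once for every possible set of survivors. But when all users respond, the aggregator would then learn exponentially many answers. These answers must be private jointly.

**Shared shifts.** Suppose every evaluation uses the same shifts and sees frequencies that are accurate to within $g$. Then all winners lie in $H(2g)$. By Fact 2, this set typically has only $d^{O(g/\alpha)}$ items. Our first protocol achieves this effect with $g\approx\sqrt p$, and our second with $g\approx p/\epsilon$.

### 4.2 Block Protocol

Split the users into disjoint blocks of size $M$. Let $\hat f_{b,s}$ be the empirical frequency of item $s$ in block $b$. Using Fact 1, each block reveals a single sign $y_b$, provided that none of its members fails.

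**Estimation.** Take $M:=\lceil2\ln d/\alpha^2\rceil$ and $y_b:=\mathsf{RR}(\max_s\hat f_{b,s})$. The aggregator averages $y_b/\theta$ over the intact blocks.

**Selection.** Take $M:=\lceil\lambda/\sqrt p+1/p\rceil$. The dealer samples one set of shifts and publishes independent uniform signs $\chi_b(s)$. The *winner* $s_b$ of block $b$ maximizes $\hat f_{b,s}+\tau_s$, and $y_b:=\mathsf{RR}(\chi_b(s_b))$. The aggregator outputs an item that maximizes $\sum_{b\text{ intact}}y_b\chi_b(s)$.

**Theorem 1 (Block Protocol).** *Both versions are $(\epsilon,0)$-private. Estimation succeeds with $O(d^{4p/\alpha^2}\log d/(\epsilon^2\alpha^4))$ users. If $\sqrt p\le\alpha/12$, selection succeeds with $O(M\,d^{40\sqrt p/\alpha}\log d/\epsilon^2)$ users.*

*Proof.* Each user affects one application of $\mathsf{RR}$, which gives privacy. A block is intact with probability $q:=(1-p)^M\ge e^{-2pM}$.

For estimation, the sub-Gaussian maximal inequality shows that $\mathbb E\max_s\hat f_{b,s}$ is within $\sqrt{\ln d/(2M)}\le\alpha/2$ of $\max_sf_s$. So $O(1/(\epsilon\alpha)^2)$ intact blocks suffice.

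For selection, fix shifts with $\max_s\tau_s\le\alpha/2$ and $\sum_se^{-2\lambda u_s}\le20$. By Fact 2, both conditions hold with probability at least $0.85$. Let $\omega_s$ be the probability that $s$ wins a block. Comparing $s$ with the best shifted item, Hoeffding's inequality gives
$$\omega_s\le e^{-Mu_s^2/2}.\tag{1}$$
Since $Mu^2/4\ge2\lambda u-4\lambda^2/M$ for all $u$,
$$1=\sum_s\omega_s\le\sqrt{\max_s\omega_s}\,\sum_se^{-Mu_s^2/4}\le20\,e^{4\lambda^2/M}\sqrt{\max_s\omega_s}.$$
Thus $\max_s\omega_s\ge\omega_*:=e^{-8\lambda^2/M}/400$.

The contribution of a block to the tally of $s$ lies in $[-1,1]$ and has mean $q\theta\omega_s$. Take $O(\log d/(q\theta\omega_*)^2)=O(e^{20\lambda\sqrt p}\log d/\epsilon^2)$ blocks. With probability $0.9$, all $d$ average tallies are within $q\theta\omega_*/4$ of their means. The output $s$ then has $\omega_s\ge\omega_*/2$, and (1) yields
$$u_s^2\le16\lambda^2/M^2+2\ln(800)/M\le30p.$$
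Its error is at most $u_s+\alpha/2\le\alpha$. ∎

### 4.3 Committee Protocol: Construction

In our second protocol, a small secret committee votes on each item. Two difficulties arise. First, the aggregator could discard the committees of the leading items and so expose further items. We therefore refuse to answer when any committee is badly damaged.

Second, a user may happen to sit on many of the leading committees. To give her deniability, a few secret *dummy* users sit on many committees and vote at random. The refusals could reveal who the dummies are, so we hide each committee among decoys.

**Parameter choices.** Let
$$K:=\frac{16}p,\qquad\eta:=K^{-3},\qquad\gamma:=\frac p{(1-\eta)\theta}\le\frac{9p}\epsilon,\qquad M:=\Big\lceil\frac6{p^2}\ln\frac{100d}\delta\Big\rceil,$$
$$L:=\lceil e^{3pM}\rceil,\qquad B:=\lceil e^{27\lambda\gamma}\ln(2/\delta)\rceil,\qquad n:=\lceil2KMB\rceil,\qquad a:=M/n.$$
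Note that $KaB\le1/2$.

**Setup phase.** The dealer secretly samples the shifts and makes the following choices with independent coins.

1. Each user is a *dummy* with probability $\eta$, and *ordinary* otherwise.
2. The committee $C_s$ of item $s$ includes each ordinary user with probability $a$, and each dummy with probability $Ka$.
3. The vote $y_{is}$ is $\mathsf{RR}(x_{is})$ for an ordinary user, and a uniform sign for a dummy. The dealer fixes the vote in advance for both values of $x_{is}$.
4. A *decoy* is a set that includes each user with probability $a$. The list $\mathcal L_s$ consists of $C_s$ and $L-1$ decoys, in random order.

**Aggregation.** Call $S\subseteq[n]$ *admissible* if no set in any list has more than $12pM$ members outside $S$. Define
$$\hat f_s(S):=\frac\gamma{pM}\sum_{i\in C_s\cap S}y_{is}.$$
For admissible $S$, let $F_S:=(s,\hat f_s(S))$, where $s$ maximizes $\hat f_s(S)+\tau_s$. For other $S$, let $F_S:=\bot$.

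Given the dealer's choices, $F_S$ is a function of $x_S$. The users run an independent instance of Fact 1 for every $S$. The aggregator decodes the instance that belongs to the actual survivors.

### 4.4 Theoretic Guarantees

**Theorem 2 (Committee Protocol).** *Let $0<\delta<1$ and $p\le\epsilon\alpha/504$. The Committee Protocol is $(\epsilon,\delta)$-private and solves both tasks with*
$$n=O\big(d^{486p/(\epsilon\alpha)}\,p^{-3}\log^2(d/\delta)\big).$$

*Proof.* The bound on $n$ follows from the parameters.

**Concentration.** Fix an input $\mathbf x$, with empirical frequencies $f_s(\mathbf x)$. For fixed $s$, the terms $\mathbf 1[i\in C_s]\,y_{is}$ are independent across users. Their sum has mean $(pM/\gamma)f_s(\mathbf x)$ and variance at most $2M$. By Bernstein's inequality, it deviates by more than $pM$ with probability at most $2e^{-p^2M/6}$. An admissible set omits at most $12pM$ votes per item. So, except with probability $\delta/50$,
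$$|\hat f_s(S)-f_s(\mathbf x)|\le13\gamma\quad\text{for all }s\text{ and all admissible }S.\tag{2}$$

**Accuracy.** The number of failed members of a committee or decoy is binomial with mean at most $2pM$. By the Chernoff bound, the survivors are inadmissible with probability at most $dL\,2^{-12pM}\le\delta/50$. Since $n\ge M$ and $\gamma\ge p$, all $f_s(\mathbf x)$ are within $\gamma$ of $f_s$, except with probability $\delta/50$.

Suppose that neither bad event occurs, that (2) holds, and that all shifts are at most $\alpha/2$. This has probability greater than $2/3$. Both the selected item and its score then have error at most $28\gamma+\alpha/2\le\alpha$.

**Privacy.** By Fact 1, it suffices to show that the table $(F_S)_{S\subseteq[n]}$ is private. Let $\mathbf x$ and $\mathbf x'$ differ in user $j$. Let $H:=H(27\gamma)$, defined from the shifts and the numbers $f_s(\mathbf x)$. We use this same $H$ for both inputs, and modify the experiment twice.

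*First, take the maximum in $F_S$ over $H$ only.* On either input, (2) implies that every winner has $u_s\le26\gamma+2/n\le27\gamma$. So the table changes with probability at most $\delta/50$. A committee $C_s$ with $s\notin H$ now affects the table only through $\mathcal L_s$.

*Second, replace each $\mathcal L_s$ with $s\notin H$ by $L$ decoys.* Condition on the shifts and on the set $D$ of dummies. The choices for different items are then independent. Let $\Lambda$ be the likelihood ratio of a committee relative to a decoy. Under the decoy law,
$$\mathbb E\Lambda^2=\Big(1+\frac{(K-1)^2a}{1-a}\Big)^{|D|}.$$
The likelihood ratio of a whole list is an average of $L$ independent copies of $\Lambda$. Replacing one list therefore costs at most $\sqrt{\mathbb E\Lambda^2/L}$ in total variation. The average of $\mathbb E\Lambda^2$ over $D$ is at most $\exp(2\eta K^2M)\le e^{pM}$. By Jensen's inequality, all replacements together cost at most $de^{-pM}\le\delta/100$.

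The modified table is a function of the shifts, the decoys, the list orders, and the strings
$$W_i:=(\mathbf 1[i\in C_s]\,y_{is})_{s\in H}.$$
Given the shifts, all of these objects are independent, and only $W_j$ depends on $x_j$. By Fact 2, $|H|\le B$ except with probability $\delta/2$. We show that $W_j$ is $(\epsilon,0)$-private in that case.

A string $w\in\{-1,0,1\}^H$ with $r$ nonzero entries has probability
$$(1-\eta)(1-a)^{|H|-r}(a/2)^r\Big[\prod_{s\in H}(1+\theta w_sx_{js})+c_r\Big],$$
where
$$c_r=\frac{\eta K^r}{1-\eta}\Big(\frac{1-Ka}{1-a}\Big)^{|H|-r}\ge\frac{K^{r-3}}2.$$
If $r\le3$, changing $x_j$ multiplies this probability by at most $\big(\frac{1+\theta}{1-\theta}\big)^3\le e^{8\theta}$. If $r\ge4$, the factor is at most
$$1+\frac{(1+\theta)^r-(1-\theta)^r}{c_r}\le1+\theta\,r\,2^{r+1}K^{3-r}\le1+8\theta.$$
So the modified table is $(\epsilon,\delta/2)$-private. Undoing the two modifications adds at most $(1+e)\cdot3\delta/100<\delta/2$. ∎

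## 5 Lower Bounds

### 5.1 Intuition

A trusted curator uses the other users' data to decide which feature of user $j$ to examine. A local protocol must fix in advance what it examines. We show that failures restore this limitation on a whole neighborhood of a distribution $U$.

Consider what the aggregator learns about user $j$. We move the other users, one at a time, from $P$ to $U$. In exchange, we guarantee that the moved user responds, and we reveal her input. If $P$ is close to $U$, the exchange loses almost no information about user $j$. At the end, the experiment on user $j$ no longer depends on $P$.

### 5.2 The Comparison Theorem

In this subsection the inputs lie in any finite set, and $U$ is a distribution on it with full support. Call a function $\phi$ *small* if
$$\mathbb E_U\phi=0,\qquad|\phi|\le\tfrac12,\qquad\mathbb E_U\phi^2+3\epsilon\,\mathbb E_U|\phi|\le p/4.$$

**Theorem 3 (Comparison).** *Let $\phi_1,\dots,\phi_N$ be small and pairwise orthogonal in $L^2(U)$, with $\mathbb E_U\phi_s^2\le\sigma^2$. Put $P_s:=(1+\phi_s)U$. Take any $(\epsilon,\delta)$-private protocol and any tests $A_s(\pi_S)\in\{0,1\}$. Let $h_s(Q)$ be the probability that $A_s=1$ when the inputs are i.i.d. from $Q$ and the failure rate is $p$. Then*
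$$\sum_{s=1}^N\Big(\sqrt{h_s(P_s)}-\sqrt{h_s(U)}\Big)^2\le\frac{4n}p\Big(\epsilon^2\sigma^2+\frac{Nn\delta}p\Big).$$

We use privacy in the following form. If $V$ is an $(\epsilon,\delta)$-private randomized function of $X$, then for every prior on $X$, every $x$, and every event $\mathcal B$ determined by $V$,
$$\big|\Pr[\mathcal B\mid X=x]-\Pr[\mathcal B]\big|\le2\epsilon\Pr[\mathcal B]+\delta.\tag{3}$$
This follows by averaging the privacy inequalities, since $e^\epsilon-1\le2\epsilon$.

Let $\rho:=\sqrt{1-p}\le1-p/2$. The next lemma performs one exchange.

**Lemma 1.** *Let $\phi$ be small, $t\in[0,1]$, $w:=1+t\phi$ and $P:=wU$. Suppose that a fixed channel produces $(Y,V)$ from $X$, and that:*

- *$|Y|\le1$, and $V$ is an $(\epsilon,\delta)$-private function of $X$;*
- *$V^-$ is a function of $V$, and the law of $(Y,V^-)$ does not depend on $X$.*

*Write $J_Q(W):=\mathbb E_Q\big[\mathbb E_Q[Y\mid W]^2\big]$ when $X\sim Q$. Then*
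$$\rho J_P(V)+(1-\rho)J_P(V^-)\le J_U(V,X)+8\delta/p.$$

*Proof.* Let $R:=Y-\mathbb E[Y\mid V^-]$ and $\hat R:=\mathbb E[R\mid V,X]$. Neither definition depends on the prior, and $|R|\le2$. Subtract $J_P(V^-)=J_U(V^-)$ from both sides. By orthogonality of conditional expectations, the claim becomes
$$\rho\,\mathbb E_P\big[\mathbb E_P[R\mid V]^2\big]\le\mathbb E_U\hat R^2+8\delta/p.$$
By Cauchy–Schwarz, with $w=w(X)$,
$$\mathbb E_P[R\mid V]^2\le\mathbb E_P[w\mid V]\cdot\mathbb E_P[\hat R^2/w\mid V].$$
Let $\mathcal B$ be the event that $\mathbb E_P[w\mid V]>1+p/2$. Since $\rho(1+p/2)\le1$, the complement of $\mathcal B$ contributes at most $\mathbb E_P[\hat R^2/w]=\mathbb E_U\hat R^2$ to the left side. The event $\mathcal B$ contributes at most $4b$, where $b:=\Pr_P[\mathcal B]$.

It remains to bound $b$. We have $\mathbb E_P[w-1]\le\mathbb E_U\phi^2$ and $\mathbb E_P|w-1|\le\min\{\frac32\mathbb E_U|\phi|,\frac12\}$. By (3) and smallness,
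$$\frac{pb}2\le\mathbb E_P[(w-1)\mathbf 1_{\mathcal B}]\le b\,\mathbb E_P[w-1]+(2\epsilon b+\delta)\,\mathbb E_P|w-1|\le\frac{pb}4+\frac\delta2.$$
Hence $b\le2\delta/p$. ∎

*Proof of Theorem 3.* Fix $s$ and $t\in[0,1]$. Write $w:=1+t\phi_s$, $P:=wU$ and $h_s(t):=h_s(P)$.

**Step 1: separating the users.** Generate the survivors in two stages. Let $T$ contain each user independently with probability $\rho$. Let $I_1,\dots,I_n$ be independent bits with mean $\rho$, and put $S:=\{j\in T:I_j=1\}$.

Let $Y_j:=\phi_s(x_j)/w(x_j)$. Then $|Y_j|\le1$ and $\mathbb E_PY_j=0$. Differentiating the product law of the inputs gives $h_s'(t)=\sum_j\mathbb E[A_sY_j]$.

Given $I_j=0$, the test is independent of $x_j$. Thus $\mathbb E[A_s(1-I_j)Y_j]=0$, and we may multiply $Y_j$ by $1-\frac{1-I_j}{1-\rho}=\frac{I_j-\rho}{1-\rho}$ inside the expectation. Also, $A_s$ is a function of $(\pi_T,I)$, and $I$ is independent of $(\pi_T,\mathbf x)$. With $\hat Y_{s,j}:=\mathbb E[Y_j\mid\pi_T]$, we obtain
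$$h_s'(t)=\mathbb E\Big[A_s\sum_j\frac{I_j-\rho}{1-\rho}\,\hat Y_{s,j}\Big].$$
The terms of the inner sum are orthogonal. By Cauchy–Schwarz,
$$h_s'(t)^2\le h_s(t)\,\frac\rho{1-\rho}\sum_j\mathbb E\hat Y_{s,j}^2\le\frac{2h_s(t)}p\sum_j\mathbb E\hat Y_{s,j}^2.\tag{4}$$

**Step 2: moving the other users to $U$.** Fix $j$. For $O\subseteq[n]\setminus\{j\}$, consider the experiment in which users in $O$ draw from $U$ and all others draw from $P$. In this experiment define
$$\Phi(O):=\mathbb E\big[\mathbb E[Y_j\mid\pi_{T\cup O\cup\{j\}},\,x_O]^2\big].$$
Conditioning on more can only increase such a second moment, so $\mathbb E\hat Y_{s,j}^2\le\Phi(\emptyset)$.

For $i\notin O\cup\{j\}$, apply Lemma 1 with $X=x_i$, $Y=Y_j$ and $V=(\pi_{T\cup O\cup\{i,j\}},x_O)$. Let $V^-$ be $V$ with user $i$ deleted. The hypotheses hold because the protocol is private and $x_i$ affects only $\mathsf{msg}_i$. Since $i\in T$ with probability $\rho$, the lemma says exactly that
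$$\Phi(O)\le\Phi(O\cup\{i\})+8\delta/p.$$

After $n-1$ steps, the observation is $V^*:=(\pi_{[n]},x_{-j})$ with $x_{-j}\sim U^{n-1}$. The channel $x_j\mapsto V^*$ is $(\epsilon,\delta)$-private, and it depends on neither $s$ nor $t$.

Put $c_s:=\mathbb E_U[\phi_s(x_j)\mid V^*]$. By Bayes' rule, the final value of $\Phi$ is $\mathbb E_U\big[c_s^2/\mathbb E_U[w\mid V^*]\big]$. Since $w\ge1/2$,
$$\mathbb E\hat Y_{s,j}^2\le2\,\mathbb E_Uc_s^2+8(n-1)\delta/p.\tag{5}$$

**Step 3: the local bound.** Let $G(x,v):=\Pr[V^*=v\mid x_j=x]/\Pr_U[V^*=v]-1$. Then $c_s(v)=\mathbb E_{x\sim U}[\phi_s(x)G(x,v)]$. Let $G^0$ be $G$ clipped to $[-2\epsilon,2\epsilon]$, and define $c_s^0$ from $G^0$ in the same way. Bessel's inequality gives $\sum_s(c_s^0)^2\le4\epsilon^2\sigma^2$ for every $v$.

For each $x$, apply (3) to the events $\{G(x,V^*)>2\epsilon\}$ and $\{G(x,V^*)<-2\epsilon\}$. This gives $\sum_v\Pr_U[V^*=v]\,|G(x,v)-G^0(x,v)|\le2\delta$, so $\mathbb E_U|c_s-c_s^0|\le\delta$. Since $|c_s|+|c_s^0|\le3/2$,
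$$\sum_s\mathbb E_Uc_s^2\le4\epsilon^2\sigma^2+\tfrac32N\delta.\tag{6}$$

**Step 4: integration.** By (5) and (6), $\sum_s\mathbb E\hat Y_{s,j}^2\le8(\epsilon^2\sigma^2+Nn\delta/p)$ for every $j$ and $t$. Each $h_s$ is either identically zero or positive on $[0,1]$, because $w>0$. So (4) gives
$$\sum_s\Big(\frac d{dt}\sqrt{h_s(t)}\Big)^2\le\frac{4n}p\Big(\epsilon^2\sigma^2+\frac{Nn\delta}p\Big).$$
Integrate over $t\in[0,1]$ and apply Jensen's inequality. ∎

### 5.3 Selection

Theorem 3 lets us raise a frequency by about $\min\{\sqrt p,p/\epsilon\}$. To cover a gap of $\alpha$, we arrange the items on levels, each much rarer than the one below it.

**Theorem 4.** *Let $g:=\min\{\sqrt p,p/\epsilon\}$, $\ell:=\lceil50\alpha/g\rceil$ and $m:=(d/6)^{1/\ell}$. Suppose that $m\ge20$ and $\delta\le p^2/(4dn^2)$. Every $(\epsilon,\delta)$-private selection protocol has*
$$n\ge\frac{p\,\ell^2m}{480\,\epsilon^2\alpha^2}\ge m.$$

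*Proof.* Let $\Delta:=2\alpha/\ell\le g/25$. Give each item an independent level $k_s\in\{0,\dots,\ell\}$, with probability proportional to $m^{-k_s}$. Given the level vector $k$, let $U_k$ be the product distribution with frequencies $f_s=\frac14+k_s\Delta\in[\frac14,\frac12]$. Let $h_s(k)$ be the probability that the protocol outputs $s$ under $U_k$.

For $k_s<\ell$, we have $U_{k+e_s}=(1+\phi_s)U_k$, where
$$\phi_s(x):=\frac{\Delta\,(x_s-f_s)}{f_s(1-f_s)}$$
and $x_s$ denotes the $s$-th coordinate. These functions have mean zero and are orthogonal under $U_k$. They satisfy $|\phi_s|\le4\Delta$, $\mathbb E\phi_s^2\le6\Delta^2$ and $\mathbb E|\phi_s|=2\Delta$. They are small, because $6\Delta^2+6\epsilon\Delta\le(\frac6{625}+\frac6{25})p<p/4$.

Let $W$ be the overall probability that the output has a positive level. Raising one level divides the probability of $k$ by $m$. Hence
$$W=\mathbb E_k\sum_{s:\,k_s\ge1}h_s(k)=\frac1m\,\mathbb E_k\sum_{s:\,k_s<\ell}h_s(k+e_s).$$
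Now use $y\le2z+2(\sqrt y-\sqrt z)^2$, the identity $\sum_sh_s(k)=1$, and Theorem 3 at $U_k$:
$$W\le\frac2m\Big(1+\frac{24\epsilon^2\Delta^2n}p+\frac{4dn^2\delta}{p^2}\Big)\le\frac2m\Big(2+\frac{24\epsilon^2\Delta^2n}p\Big).$$

Some item has level $\ell$, except with probability at most $\exp(-dm^{-\ell}/2)=e^{-3}$. When such an item exists, an output of level $0$ has error $2\alpha$. Correctness therefore forces $W\ge2/3-e^{-3}>0.6$. It follows that
$$24\epsilon^2\Delta^2n/p\ge0.3m-2\ge m/5.$$
This is the first inequality. The second follows from $\Delta^2\le p/625$. ∎

For $\ell=1$ the bound is $\Omega(pd/(\epsilon\alpha)^2)$. In that regime the Naive Scheme is optimal up to a factor $O(p^{-1}\log d)$.

### 5.4 Estimation

The next bound also holds for selection. Its condition on $\delta$ does not involve $d$.

**Theorem 5.** *Let $\ell:=\lceil400\alpha(\alpha+\epsilon)/p\rceil$ and $m:=\lfloor d^{1/\ell}\rfloor$. Suppose that $m\ge3$ and $\delta\le p^2/(288\ell^2n^2)$. Every $(\epsilon,\delta)$-private protocol for estimation or selection has $n\ge m/(72\ell^2\epsilon^2)$.*

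*Proof.* Identify $m^\ell$ items with the leaves of an $m$-ary tree of depth $\ell$. All other items have frequency zero. Give each user one bit $y_z$ for every non-root node $z$. Her bit for a leaf is the AND of the bits on the path to it. The protocol is also private as a function of these extended inputs.

Let $q:=1/(2\ell)$ and $\beta:=10\alpha\le1/2$. For a node $v$, let $U_v$ be the product distribution in which $\Pr[y_z=0]$ is $q(1-\beta)$ for $z$ on the path from the root to $v$, and $q$ for all other $z$.

For each child $s$ of $v$, we have $U_s=(1+\phi_s)U_v$. Here $\phi_s=-\beta$ if $y_s=0$, and $\phi_s=\beta q/(1-q)$ otherwise. These $m$ functions have mean zero and are orthogonal under $U_v$. They satisfy $|\phi_s|\le\beta$, $\mathbb E\phi_s^2\le\beta^2/\ell$ and $\mathbb E|\phi_s|=\beta/\ell$. By the choice of $\ell$, they are small.

Apply Theorem 3 with $\sigma^2=p/4$, and use $|y-z|\le2|\sqrt y-\sqrt z|$ for $y,z\in[0,1]$. Moving from $v$ to a uniformly random child changes the acceptance probability of a test, on average, by at most
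$$\Gamma:=2\sqrt{\epsilon^2n/m+4n^2\delta/p^2}.$$
The test may depend on the child. Along a random path from the root to a leaf, the average change is thus at most $\ell\Gamma$, even if the test depends on the first step.

At the root, every leaf has frequency $b:=(1-q)^\ell\ge1/2$. Under $U_v$ for a leaf $v$, that leaf has frequency
$$(1-q+\beta q)^\ell\ge b(1+\beta/2)\ge b+2.5\alpha.$$
Leaves whose paths begin with a different step still have frequency $b$.

For estimation, test whether the output exceeds $b+\alpha$. For selection, test whether the output lies in the subtree entered by the first step. Either test accepts with average probability at most $1/3$ at the root, and at least $2/3$ at the leaf. So $\ell\Gamma\ge1/3$, that is,
$$\epsilon^2n/m+4n^2\delta/p^2\ge1/(36\ell^2).$$
The second term is at most $1/(72\ell^2)$, which proves the claim. ∎

### 5.5 The Optimal Exponents

**Theorem 6 (Main Theorem).** *In the setting of Section 2, let $0<\delta\le p^2/(4d^3)$, and define*
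$$\xi:=\min\Big\{1,\frac{\sqrt p}\alpha,\frac p{\epsilon\alpha}\Big\},\qquad\zeta:=\min\Big\{1,\frac p{\alpha^2},\frac p{\epsilon\alpha}\Big\}.$$
*There is a fixed polynomial $Q$ in $\log(d/\delta)$, $1/\alpha$ and $1/\epsilon$ such that*
$$\frac{d^{\xi/51}}{120}\le n_{\rm sel}\le d^{504\xi}\,Q,\qquad\frac{d^{\zeta/801}}{144\ln^2d}\le n_{\rm est}\le d^{504\zeta}\,Q.$$

*Proof.* **Upper bounds.** If the relevant exponent, $\xi$ or $\zeta$, is at least $1/504$, use the Naive Scheme. Otherwise use Theorem 1 or Theorem 2, according to which term attains the minimum.

It remains to remove the factors of $1/p$. A protocol for a larger failure rate also works for rate $p$, since the aggregator can discard messages at random. So we may assume $\sqrt p\ge\alpha/(12\ln(20d))$ for block selection, and $p\ge\epsilon\alpha/(504\ln(20d))$ for the Committee Protocol. This multiplies the power of $d$ by at most a constant.

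**Selection.** In Theorem 4 we have $\ell\le51/\xi$. If $n\le d$ and $m\ge20$, that theorem applies and gives $n\ge m$. In the other cases $n\ge m/20$ is immediate. Finally, $m/20\ge d^{1/\ell}/120$.

**Estimation.** In Theorem 5 we have $\ell\le801/\zeta$. If $m\le2$, the claimed bound is below $1$. Otherwise $\ell\le\ln d$. If $n<m/(72\ell^2)$, then $288\ell^2n^2\le d^2$, so Theorem 5 applies and gives a contradiction. Hence $n\ge m/(72\ell^2)\ge d^{1/\ell}/(144\ln^2d)$. ∎

## 6 Discussions

**Computational privacy.** The lower bounds extend to the computational privacy used in [6] when $n$ and $d$ are fixed and the security parameter grows. Replace $\pi_S$ by $S$ together with the aggregator's answers on all subsets of $S$. For estimation, keep only the test bit of each answer. Deleting a user is still a function of this view, and the view still ignores inputs outside $S$. Apart from privacy, these are the only properties that Section 5 uses.

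The new view has constant size, so computational privacy makes it $(\epsilon,\delta+o(1))$-private. The bounds follow whenever the conditions on $\delta$ hold strictly. This argument does not cover populations that grow polynomially with the security parameter.

**Efficiency and compromise.** Our protocols establish how many users are needed, but their communication is exponential. Unlike the protocol of [6], they use fresh keys in every period and are not claimed to resist users who reveal their keys. We do not know whether the same exponents can be reached with these additional properties.

**Constants and the role of $\delta$.** The constants in the exponents are far apart and have not been optimized. All our lower bounds hold for $\delta=0$, but the Committee Protocol needs $\delta>0$. The exponent for pure privacy with $\epsilon\gg\alpha$ remains open. So does the selection exponent for $\epsilon\ll\alpha$ when $\delta$ is only inverse polynomial in $n$.

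## 7 Conclusion

With a trusted setup and no failures, one message per user matches a trusted curator. Under statistical privacy with small $\delta$, any constant rate of random failures raises the cost of selection from logarithmic to polynomial in $d$, for every possible setup. We determined the exponent up to a constant factor, both for finding a top item and for estimating its frequency.

## References

1. H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
2. L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783, 2020.
3. R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.
4. A. Beimel, Y. Ishai, and E. Kushilevitz. Ad hoc PSM protocols: Secure computation without coordination. In *EUROCRYPT*, 2017.
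5. K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. In *CCS*, 2017.
6. T-H. H. Chan, E. Shi, and D. Song. Privacy-preserving stream aggregation with fault tolerance. In *Financial Cryptography*, 2012.
7. A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. In *STOC*, 2021.
8. I. Damgård, H. Keller, B. Nelson, C. Orlandi, and R. Pagh. Differentially private selection from secure distributed computing. IACR ePrint 2023/894.
9. J. Duchi, M. Jordan, and M. Wainwright. Local privacy and statistical minimax rates. In *FOCS*, 2013.
10. U. Feige, J. Kilian, and M. Naor. A minimal model for secure computation. In *STOC*, 1994.
11. F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.
12. G. Miller, R. Peng, A. Vladu, and S. C. Xu. Improved parallel algorithms for spanners and hopsets. In *SPAA*, 2015.
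13. Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
14. E. Shi, T-H. H. Chan, E. Rieffel, R. Chow, and D. Song. Privacy-preserving aggregation of time-series data. In *NDSS*, 2011.
15. J. Ullman. Tight lower bounds for locally differentially private selection. arXiv:1802.02638, 2018.
16. S. Vithana, V. R. Cadambe, F. P. Calmon, and H. Jeong. Correlated privacy mechanisms for differentially private distributed mean estimation. arXiv:2407.03289, 2024.
17. A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.
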